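# MOMENTS, SMOOTHNESS AND THE MINIMAX RATE OF LINEAR BIOMARKER COMBINATION UNDER A SPECIFICITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

The linear biomarker combination that maximizes empirical sensitivity at a controlled specificity is known to fall short of the best linear combination by order $n^{-2/3}$. That result asks one biomarker, the anchor, to have a conditional density with a bounded derivative, and the others to have finite means. We determine how far any method can improve on it in the worst case. The setting has a fixed number of biomarkers, comparable case and control sizes, bounded coefficients, a regular threshold, and a sensitivity that falls at least quadratically away from its maximum. The anchor is known, as is the Hölder smoothness $s\ge1$ of its conditional density. For every bound on the tails of the other biomarkers, the minimax loss of sensitivity is, up to constants, the root of an explicit equation. Under a moment bound of order $\alpha$, the rate is faster than $n^{-2/3}$ if and only if both $s>1$ and $\alpha>1$. For $s>1$, the usual smoothing rate $n^{-2s/(2s+1)}$ requires exactly $(2s+1)/(s+1)$ moments. An estimator that gives each subject its own bandwidth attains these rates without knowledge of the tails. When $s>1$ and $1<\alpha<2$, the same criterion with any nonrandom, vanishing common bandwidth loses a power of $n$.

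*Keywords and phrases:* Cube root asymptotics, Heavy tails, Minimax lower bound, Neyman–Pearson classification, Variable bandwidth.

**1. Introduction.** A diagnostic test is often required to reach a prescribed specificity, and is then judged by its sensitivity. When the test is built from several biomarkers, it is natural to choose their combination by the same criterion. This is the Neyman–Pearson formulation of classification (Scott and Nowak, 2005). It needs no model for the disease probability, but the resulting optimization is irregular, since only subjects near the decision boundary help to distinguish one good combination from another.

Huang and Sanda (2022) studied the linear combination that maximizes the empirical version of this criterion. Building on Kim and Pollard (1990), they proved that its coefficient converges at rate $n^{-1/3}$. Its performance deficiency, the sensitivity lost relative to the best linear combination, is of order $n^{-2/3}$. Their conditions treat the biomarkers asymmetrically. One biomarker needs a conditional density with a bounded derivative, whereas the others need only be integrable. The same two requirements underlie the second-order theory of Huang (2026). Neither work gives a minimax lower bound.

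Experience with unconstrained problems suggests that a faster rate is a matter of smoothness. Horowitz (1992) accelerated the maximum score estimator of Manski (1975) by kernel smoothing, and Horowitz (1993) showed that the resulting coefficient rate $n^{-s/(2s+1)}$ is optimal under smoothness of order $s$. Feng, Ning and Zhao (2022) obtained corresponding bounds, up to a logarithm, for sparse linear thresholds with covariates that have bounded second moments and a controlled range. Mukherjee, Banerjee and Ritov (2021) derived minimax bounds under a margin condition, and Crippa (2024) showed that smoothing reduces the regret of a scalar threshold policy from $n^{-2/3}$ to $n^{-4/5}$. For the constrained problem, Meisner et al. (2021) proposed a smoothed criterion and proved consistency. These rates do not involve the tails of the covariates, and so do not tell what is possible under the integrability condition of Huang and Sanda (2022).

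In this article, we show that tails and smoothness determine the rate jointly. We work with a known anchor and a fixed number of biomarkers, under uniform versions of the regularity conditions of Huang and Sanda (2022). Matching upper and lower bounds are obtained for an arbitrary tail bound. When the anchor density has smoothness $s\ge 1$ and the other biomarkers have a bounded moment of order $\alpha$, the minimax deficiency is of order $n^{-\gamma(s,\alpha)}$, where

$$
\gamma(s,\alpha)=
\begin{cases}
\dfrac{2}{4-\alpha}, & 0<\alpha\le 1,\\[2mm]
\dfrac{2(s+1-\alpha)}{4s+2-\alpha(s+2)}, & 1\le\alpha\le q,\\[2mm]
\dfrac{2s}{2s+1}, & \alpha\ge q,
\end{cases}
\qquad q=\frac{2s+1}{s+1}. \tag{1}
$$

Thus each of their two requirements by itself holds the rate at $n^{-2/3}$. In particular, no amount of smoothness helps under a first moment bound. To our knowledge, the middle regime and the critical moment $q$ are new. Smoothing with a common bandwidth provably fails to reach the optimal rate when $s>1$ and $1<\alpha<2$. We reach it by letting the bandwidth grow with the magnitude of a subject's biomarkers.

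Variable smoothing is an old idea in density estimation (Abramson, 1982), and Cannings, Berrett and Samworth (2020) used it to handle heavy tails in nearest-neighbor classification. There it compensates for a low design density. Here it responds to the leverage of a subject on a finite-dimensional coefficient. Our lower bound is a two-point argument in the manner of Donoho and Liu (1991), and our linearization of the constraint follows the approximation of Huang and Sanda (2022, Section 3.2).

Section 2 formulates the problem and the estimator. Section 3 contains the minimax theory, and Section 4 treats common bandwidths. Section 5 closes with a discussion. All proofs are in the Appendices.

**2. The problem and subject-specific smoothing.** For cases ($d=1$) and controls ($d=0$), write the $k\ge2$ biomarkers as $M_d=(Y_d,X_d^\top)^\top$, where the scalar $Y_d$ is the anchor. Two independent random samples of sizes $n_1$ and $n_0$ are observed, and $n=n_1+n_0$. The sample average within a group is denoted by $\hat E$ and the Euclidean norm by $|\cdot|$. Put $w(x)=\max(1,|x|)$.

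*2.1. Performance deficiency.* Fix the specificity $\rho\in(0,1)$. For $b\ne0$, let $F_d(t;b)=\Pr(b^\top M_d\le t)$, and let $\tau(b)$ be the $\rho$-quantile of $F_0(\cdot;b)$. The constrained sensitivity and the deficiency are

$$
\phi(b)=1-F_1\{\tau(b);b\},\qquad \mathcal D(b)=\sup_{b'\neq0}\phi(b')-\phi(b).
$$

When $b=(1,h^\top)^\top$, we write $h$ in place of $b$. We also write $\theta=(t,h)$ and $F_d(\theta)=F_d(t;h)$, and denote the density in $t$ by $f_d(t;h)$. The empirical utility maximizer $\hat\eta$ maximizes the empirical counterpart of $\phi(h)$, here over $|h|\le1$.

*2.2. Smoothed utility maximization.* By a kernel we mean an even function $K$ with $\int K=1$ and $\sup_z e^{|z|}|K(z)|<\infty$. It is of order $s$ if $\int z^jK(z)\,dz=0$ for $1\le j\le\lceil s\rceil$. Let $\bar K(z)=\int_{-\infty}^zK$. Given a positive bandwidth function $\sigma(x)$, define

$$
g_\theta(y,x)=\bar K\left\{\frac{t-y-h^\top x}{\sigma(x)}\right\},\qquad \tilde F_d(\theta)=\hat E\,g_\theta(M_d).
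$$

The smoothed estimator is the component $h$ of any measurable solution of

$$
\max_{t\in\mathbb R,\ |h|\le1}\ 1-\tilde F_1(t;h)\quad\text{subject to}\quad \tilde F_0(t;h)=\rho. \tag{2}
$$

A solution exists, since the objective is continuous and the constraint set is compact and contains a point for every $h$. If $K\ge0$, a coefficient that is optimal under the constraint $\tilde F_0\ge\rho$ is also optimal for (2).

*2.3. A rate equation and the proposed bandwidth.* With $q$ as in (1), define

$$
u_r(x)=\min\{r^{1/2}w(x),1\},\qquad \Lambda_r(u)=\min\{u,\ (nr)^{1/(s+1)}u^{q}\}.
$$

For a random variable $W\ge1$, consider the equation in $r>0$,

$$
nr^2=S(r;W),\qquad S(r;W)\equiv E\,\Lambda_r\{\min(r^{1/2}W,1)\}. \tag{3}
$$

Its motivation is as follows. To achieve deficiency $r$, one must compare coefficients at distance $r^{1/2}$. Such a change displaces the combination of a subject by about $u=u_r(x)$. With bandwidth $\sigma$, the subject contributes variance $\min(u,u^2/\sigma)$ and bias $\sigma^s\min(u,\sigma)$ to the comparison. On average, these should not exceed $nr^2$ and $r$, respectively. The choice $\sigma^{s+1}=u/(nr)$ makes the two demands identical, and the variance is then $\Lambda_r(u)$.

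**LEMMA 2.1.** *For $s\ge1$, $S(r;W)$ is nondecreasing and $r^{-5/4}S(r;W)$ is nonincreasing in $r$. Equation (3) has a unique root $r_n(s,W)$. The root is nondecreasing in $W$ under stochastic order, and*

$$
n^{-2s/(2s+1)}\le r_n(s,W)\le n^{-1/2}.
$$

*For $s=1$, it satisfies $nr^2=E\min(r^{1/2}W,1)$.*

Let $\hat W$ have the empirical distribution of $w(X)$ among all $n$ subjects. Let $\hat r$ be the smallest integer power of 2 that is at least $r_n(s,\hat W)$. The proposed estimator $\tilde\eta$ solves (2) with a kernel of order $s$ and the bandwidth $\sigma_{\hat r}$, where

$$
\sigma_r(x)=\max\left[n^{-1/(2s+1)},\ r^{1/(s+1)},\ \left\{\frac{u_r(x)}{nr}\right\}^{1/(s+1)}\right]. \tag{4}
$$

The first entry is the classical bandwidth. The last grows like $|x|^{1/(s+1)}$ until it is capped.

**3. Minimax theory.** Fix $s\ge1$ and $L\ge2$. With $j_s=\lceil s\rceil-1$, let $\|f\|_{C^s}$ be the largest of the supremum norms of $f,\dots,f^{(j_s)}$ and the Hölder constant of order $s-j_s$ of $f^{(j_s)}$, all taken over $\mathbb R$.

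**CONDITION 1** (Sample sizes). $\min(n_0,n_1)\ge n/L$.

**CONDITION 2** (Anchor smoothness). Given $X_d=x$, the anchor $Y_d$ has a density satisfying $\|f_d(\cdot\mid x)\|_{C^s}\le L$, for all $x$ and $d=0,1$.

**CONDITION 3** (Regular threshold). $f_0(t;h)\ge1/L$ whenever $|h|\le1$ and $|t-\tau(h)|\le1/L$.

**CONDITION 4** (Quadratic separation). There is an $\eta$ with $|\eta|\le1$ and $\mathcal D(\eta)=0$ such that $\mathcal D(h)\ge|h-\eta|^2/L$ for $|h|\le1$.

Among the pairs of case and control distributions that satisfy Conditions 2–4, we consider two classes, with the stated bounds holding for $d=0,1$:

$$
\mathcal P(s,W):\ \Pr\{w(X_d)>z\}\le\Pr(W>z)\ \text{for all }z;\qquad\quad \mathcal P_{s,\alpha}:\ E\,w(X_d)^\alpha\le L .
$$

The class $\mathcal P_{1,1}$ is a uniform counterpart of the model of Huang and Sanda (2022). The value $s=1$ corresponds to their Condition 7, imposed here globally, and $\alpha=1$ to their Condition 5. Our Conditions 3 and 4 correspond to their positive control density and their unique optimum with a negative definite Hessian. Another known bound on $|\eta|$ can be reduced to 1 by rescaling $X_d$.

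Throughout, $L$ is at least a constant $L_0(k,s,\rho)$ determined in Appendix A. The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $k,s,\rho,L,K$ and, where present, $\alpha$. They do not depend on $n$ or $W$.

*3.1. Lower bound.* The infimum below is over all estimators of the combination, anchored or not.

**THEOREM 3.1.** *For all sample sizes and every $W\ge1$,*

$$
\inf_{\hat b}\ \sup_{\mathcal P(s,W)}E\,\mathcal D(\hat b)\ \ge\ c\,r_n(s,W).
$$

*The bound already holds over two members of $\mathcal P(s,W)$, depending on $n$, that share their control distribution. Both satisfy Conditions 2–7 of Huang and Sanda (2022) and the nondegeneracy assumptions of their Theorem 3.5. In both, the eigenvalues of $\nabla^2\phi(\eta)$ lie in $[-C,-c]$.*

The difficulty therefore comes neither from estimating the threshold nor from a degenerate optimum.

**REMARK 1.** For $\alpha=1$, the obstruction has a simple form. A fraction of order $n^{-1/3}$ of the subjects have non-anchor biomarkers of order $n^{1/3}$, which is compatible with a bounded mean. Among the cases in this subgroup, perturb the anchor density by a fixed smooth function with amplitude of order $n^{-1/3}$. With about $n^{2/3}$ such subjects, the sign of the perturbation cannot be determined reliably. Yet their leverage moves the optimal coefficient by order $n^{-1/3}$. All derivatives of the densities stay bounded as $n$ grows. The calculation is at the end of Appendix A.

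*3.2. Attainment of the bound.* The lower bound is sharp for every tail, with no logarithmic gap.

**THEOREM 3.2.** *Under Condition 1, for every $W\ge1$,*

$$
\sup_{\mathcal P(s,W)}E\,\mathcal D(\tilde\eta)\le C\,r_n(s,W),\qquad \sup_{\mathcal P(s,W)}E\,\mathcal D(\hat\eta)\le C\,r_n(1,W).
$$

The estimator $\tilde\eta$ uses $s$ but neither $W$ nor $L$, so adaptation to the tails costs only a constant. The second inequality shows that empirical utility maximization is rate optimal for every tail when $s=1$.

*3.3. Moment conditions.* Maximizing the root of (3) under a moment bound gives the exponent (1).

**COROLLARY 3.3.** *Under Condition 1, for $s\ge1$ and $\alpha>0$,*

$$
\inf_{\hat b}\sup_{\mathcal P_{s,\alpha}}E\,\mathcal D(\hat b)\ \asymp\ \sup_{\mathcal P_{s,\alpha}}E\,\mathcal D(\tilde\eta)\ \asymp\ n^{-\gamma(s,\alpha)}.
$$

*Moreover, $\gamma(s,\alpha)>2/3$ if and only if $s>1$ and $\alpha>1$, and $\gamma(s,\alpha)<2/3$ if and only if $\alpha<1$. If $s=1$ or $\alpha\le1$, then $\hat\eta$ also attains the minimax rate.*

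The first moment is thus the lowest moment under which a uniform $n^{-2/3}$ guarantee is possible. For $s>1$, it is also the highest under which that guarantee is optimal.

**4. Limitation of a common bandwidth.** Let $\check\eta$ solve (2) with $\sigma(x)\equiv\sigma_n$. With the normal kernel, this is the criterion of Meisner et al. (2021) in the anchored parametrization. Define

$$
\gamma_0(s,\alpha)=\frac{2s}{4s-1-\alpha(s-1)}.
$$

**THEOREM 4.1.** *Suppose that Condition 1 holds, $s\ge1$ and $1\le\alpha\le2$. For every kernel, of whatever order, and every nonrandom positive sequence $\sigma_n\to0$,*

$$
\liminf_{n\to\infty}\ n^{\gamma_0(s,\alpha)}\sup_{\mathcal P_{s,\alpha}}E\,\mathcal D(\check\eta)>0 .
$$

*With a kernel of order $s$ and $\sigma_n=n^{-\gamma_0(s,\alpha)/(2s)}$, the supremum is at most $Cn^{-\gamma_0(s,\alpha)}$.*

For $1\le\alpha\le q$, direct calculation gives

$$
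\gamma(s,\alpha)-\gamma_0(s,\alpha)=\frac{2(s-1)(\alpha-1)^2}{\{4s+2-\alpha(s+2)\}\{4s-1-\alpha(s-1)\}}.
$$

For $s>1$, the exponent $\gamma_0$ increases strictly in $\alpha$ and reaches $2s/(2s+1)$ only at $\alpha=2$. A common bandwidth therefore loses a power of $n$ whenever $s>1$ and $1<\alpha<2$. It needs a finite variance to achieve what (4) achieves with $q<2$ moments.

Table 1 compares the three methods. Its first row is an upper bound on the deficiency by Theorem 3.2. It is exact by Theorem 3.5 of Huang and Sanda (2022), which gives $n^{2/3}\mathcal D(\hat\eta)$ a nonzero limit law at any fixed distribution of the kind in Theorem 3.1 when $n_1/n_0$ converges.

**TABLE 1.** *Exponent of $n^{-1}$ in the worst-case deficiency over $\mathcal P_{2,\alpha}$*

| Method | $\alpha=1$ | $\alpha=3/2$ | $\alpha=5/3$ | $\alpha=2$ |
|---|---|---|---|---|
| Empirical utility maximization | 2/3 | 2/3 | 2/3 | 2/3 |
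| Best common bandwidth | 2/3 | 8/11 | 3/4 | 4/5 |
| Proposed method (minimax) | 2/3 | 3/4 | 4/5 | 4/5 |

**5. Discussion.** Over the classes studied here, the $n^{-2/3}$ rate of Huang and Sanda (2022) can be improved only by strengthening both their smoothness and their moment condition. Equation (3) gives the exact order of the possible gain. Exchanging cases and controls, and reversing signs, gives the same results for specificity at a controlled sensitivity.

Several restrictions should be kept in mind. First, the lower bounds concern the worst case, and the least favorable distributions vary with $n$. At a particular distribution, extreme biomarker values may sharpen the peak of $\phi$ and make estimation easier. Second, the upper bounds use a known anchor, a known $s$ and global smoothness. Adaptation to $s$ and growth of $k$ are not addressed. Finally, the theory concerns a global solution of the nonconvex problem (2). Its efficient computation and its behavior at clinical sample sizes remain to be studied.

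## APPENDIX A: PROOFS OF RESULTS IN SECTIONS 2.3 AND 3.1

We repeatedly use two properties of $\Lambda_r$: the ratio $\Lambda_r(u)/u$ is nondecreasing, and $\Lambda_r(Tu)\le T^2\Lambda_r(u)$ for $T\ge1$.

**Proof of Lemma 2.1.** Monotonicity of $S$ in $r$ and $W$ is clear. Multiplying $r$ by $T\ge1$ multiplies the two branches of the integrand by at most $T^{1/2}$ and $T^{1/(s+1)+q/2}\le T^{5/4}$. Hence $S(r;W)/(nr^2)$ decreases continuously and strictly from $\infty$ to $0$. This gives a unique root, monotone in $W$, and

$$
r\le r_n(s,W)\iff nr^2\le S(r;W). \tag{5}
$$

At the root, $S\le1$ gives $r\le n^{-1/2}$. Also $nr^2\ge\Lambda_r(r^{1/2})$, whose two branches give $r\ge n^{-2/3}$ and $r\ge n^{-2s/(2s+1)}$, respectively. For $s=1$, every $u\ge r^{1/2}$ therefore has $nru\ge1$, so that $\Lambda_r(u)=u$. □

All our lower bounds use one family of distributions. Fix three infinitely differentiable functions with bounded derivatives:

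- an even, positive density $p$ that equals a constant $p_0$ on $[-3,3]$;
- a density $\nu$ supported on $[-1,1]$;
- an even function $B$, supported on $[-3,3]$ and nonincreasing on $[0,\infty)$, with $B(y)=9-y^2$ on $[-2,2]$.

Let $\pi=\min(\rho,1-\rho)$, $c_0=\pi p_0/(4\sup|B'|)$ and $\kappa_0=c_0/\{2(k+1)\}$.

In both groups, the non-anchor biomarkers are distributed as $X=RU$. Here $U$ is uniform on the unit ball of $\mathbb R^{k-1}$, and $R\ge1$ is bounded and independent of $U$, with $\Pr(R=1)\ge1/2$. Given $|X|\le1$, the vector $X$ is uniform on the unit ball, with covariance matrix $I/(k+1)$. The conditional distributions of the anchor are specified by

$$
\begin{aligned}
f_0(y\mid x)&=\pi p(y)+(\rho-\pi/2)\,\nu\{y+w(x)+4\}+(1-\rho-\pi/2)\,\nu\{y-w(x)-4\},\\
F_1(y\mid x)&=F_0(y\mid x)-c_0I(|x|\le1)B(y)+Q(y\mid x).
\end{aligned} \tag{6}
$$

The perturbation $Q(\cdot\mid x)$ is odd, infinitely differentiable and supported on $[-3,3]$. Put $\Pi(h)=E\,Q(h^\top X\mid X)$.

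**LEMMA A.1.** *There are constants $\epsilon_0>0$ and $L_0$, depending only on $(k,s,\rho)$, with the following property. Suppose that*

$$
\sup_x\|\partial_yQ(\cdot\mid x)\|_{C^s}\le\epsilon_0,\qquad|\nabla\Pi(0)|\le\epsilon_0,\qquad\sup_{|h|\le1}\|\nabla^2\Pi(h)\|\le\epsilon_0 .
$$

*Then (6) defines distributions satisfying Conditions 2–4 with $L=L_0$, as well as the assumptions of Huang and Sanda (2022) listed in Theorem 3.1. For $|h|\le1$,*

$$
\tau(h)=0,\qquad\phi(h)=\phi(0)-\kappa|h|^2+\Pi(h),\qquad-5\kappa_0I\preceq\nabla^2\phi(h)\preceq-\kappa_0I, \tag{7}
$$

*where $\kappa\in[\kappa_0,2\kappa_0]$ and $\phi(0)$ do not depend on $Q$.*

**Proof.** Take $\epsilon_0\le\min(\pi p_0/4,\kappa_0/2)$. Then $f_1(\cdot\mid x)\ge\pi p_0/2$ on $[-3,3]$, and $f_1(\cdot\mid x)=f_0(\cdot\mid x)$ elsewhere. Both are densities with bounded $C^s$ norm, which is Condition 2.

On $|y|\le w(x)+3$, the function $F_0(y\mid x)-\rho=\pi\int_0^yp$ is odd. By the symmetry of $X$, it follows that $\tau(h)=0$ for $|h|\le1$. The event $|X|\le1$ gives $f_0(t;h)\ge\pi p_0/2$ for $|t|\le1$, which is Condition 3. Substitution in (6) yields (7), with $\kappa=c_0\Pr(|X|\le1)/(k+1)$. Since $|\nabla\phi(0)|\le\kappa_0/2$, the maximizer $\eta$ over the unit ball is interior, and $\phi(\eta)-\phi(h)\ge\kappa_0|h-\eta|^2/2$ on the ball.

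To rule out the other combinations, first let $Q=0$. If the anchor coefficient of $b$ is nonpositive, then $B\ge0$ implies $\phi(b)\le1-\rho\le\phi(0)-9c_0/2$. If $b$ is a positive multiple of $(1,h^\top)^\top$ with $|h|>1$, then

$$
\phi(0)-\phi(h)\ge\tfrac12c_0\,E\min[\{\tau(h)-h^\top U\}^2,4]\ge c,
$$

because the density of $h^\top U$ is bounded by a constant depending only on $k$. Adding $Q$ leaves $\phi(0)$ unchanged and alters any $\phi(b)$ by at most $\sup|Q|\le3\epsilon_0$. For small $\epsilon_0$, the coefficient $\eta$ therefore gives the unique optimal direction, and Condition 4 holds.

It remains to check the assumptions of Huang and Sanda (2022). Both distributions have densities, and the control support is convex. Thus $F_d(t;b)$ is jointly continuous, and $F_0(\cdot;b)$ increases strictly wherever it lies in $(0,1)$. With compactness of the sphere, this gives their Conditions 2 and 3. Their Condition 4 was just proved, and Condition 5 holds as $X$ is bounded. Conditions 6 and 7 follow from the bounds on the conditional densities and their derivatives, using the event $|X|\le1$ for the lower bound in 6(ii). Finally, since $\nabla\tau=0$, the variance of their limit process at $a\ne0$ is at least $E\{|a^\top X|f_1(-\eta^\top X\mid X)\}>0$. □

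**Proof of Theorem 3.1.** Let $r=r_n(s,W)$ and $\delta=r^{1/2}$, so that $\delta\le1\le nr$. Let $R$ equal 1 or $\min(W,1/\delta)$, with probability $1/2$ each. Then $w(X)\le R$ obeys the tail bound. On the support of $X$, define

$$
u(x)=\delta w(x)\le1,\qquad a(x)=\max\big[u(x),\{u(x)/(nr)\}^{1/(s+1)}\big]\le1 .
$$

Note that $u^2/a=\Lambda_r(u)$. We have $u(X)\ge\delta R/2$ on the event $|U|\ge1/2$, which has probability at least $1/2$. Equation (3) then gives $nr^2/16\le E\Lambda_r\{u(X)\}\le nr^2$, that is,

$$
nr/16\le E(w^2/a)\le nr . \tag{8}
$$

Fix an odd, infinitely differentiable $\psi$, supported on $[-1,1]$, with $\psi'(0)=1$. Write $x^{(1)}$ for the first coordinate of $x$, and set

$$
Q(y\mid x)=\epsilon\,\frac{x^{(1)}}{n\delta}\,\psi\left\{\frac y{a(x)}\right\}.
$$

Let $P_+$ and $P_-$ be the distributions (6) with perturbations $Q$ and $-Q$.

Since $|x^{(1)}|/(n\delta)\le u/(nr)\le a^{s+1}$ and $a\le1$, we have $\|\partial_yQ\|_{C^s}\lesssim\epsilon$. By (8) and $w/a\le1/\delta$,

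$$
|\nabla\Pi(0)|\le\frac{\epsilon E(w^2/a)}{n\delta}\le\epsilon\delta,\qquad
\|\nabla^2\Pi(h)\|\lesssim\frac{\epsilon E(w^3/a^2)}{n\delta}\le\frac{\epsilon E(w^2/a)}{nr}\le\epsilon .
$$

So Lemma A.1 applies to $P_\pm$ for a small constant $\epsilon$.

The gradient is also bounded from below. The function $a$ is radial and is constant on the unit ball. By rotational symmetry, $E\{(X^{(1)})^2/a\}\ge E(w^2/a)/(k+1)$, whence

$$
|\nabla\Pi(0)|\ge\epsilon\delta/\{16(k+1)\}.
$$

Let $\phi_\pm$ and $\phi_\circ$ be the constrained sensitivities under $P_\pm$ and under $Q=0$. The control distribution is common to all three, so $\phi_+(b)+\phi_-(b)=2\phi_\circ(b)\le2\phi_\circ(0)=\phi_+(0)+\phi_-(0)$ for every $b$. Evaluating $\phi_\pm$ at $h=\pm\nabla\Pi(0)/(5\kappa_0)$ and using (7), we obtain

$$
\mathcal D_+(b)+\mathcal D_-(b)\ge\sum_\pm\{\max\phi_\pm-\phi_\pm(0)\}\ge\frac{|\nabla\Pi(0)|^2}{5\kappa_0}\ge c\,\epsilon^2r . \tag{9}
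$$

The case densities are at least $\pi p_0/2$ wherever they differ. The chi-square divergence between the two case distributions is thus at most

$$
C\,E\int\{\partial_yQ(y\mid X)\}^2dy\lesssim\frac{\epsilon^2E(w^2/a)}{n^2r}\le\frac{\epsilon^2}n .
$$

The Kullback–Leibler divergence between the two laws of the full data is therefore at most $C\epsilon^2$. For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. Integrating (9) at $b=\hat b$ against the minimum of the two laws gives $E_+\mathcal D_+(\hat b)+E_-\mathcal D_-(\hat b)\ge c\epsilon^2r/2$. □

For Remark 1, take $R=n^{1/3}$ with probability $n^{-1/3}/2$ and $R=1$ otherwise, and take $Q(y\mid x)=\epsilon n^{-2/3}x^{(1)}\psi(y)$. Then $Ew(X)\le3/2$, $E|X|^2\asymp n^{1/3}$ and $E|X|^3\asymp n^{2/3}$. Hence $|\nabla\Pi(0)|\asymp\epsilon n^{-1/3}$, $\|\nabla^2\Pi\|\lesssim\epsilon$, and the chi-square divergence is at most $C\epsilon^2/n$. The argument above applies with $r=n^{-2/3}$.

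## APPENDIX B: PROOFS OF RESULTS IN SECTIONS 3.2 AND 3.3

In the next three lemmas, Conditions 1–4 hold and $\sigma(\cdot)\le C$ is nonrandom. It is either positive or identically zero. In the latter case, $g_\theta(y,x)=I(y+h^\top x\le t)$ and $\min(v,v^2/\sigma)$ means $v$. Write $\|\cdot\|_4$ for the $L^4$ norm, with outer expectation where needed, and define

$$
\xi_d=\tilde F_d-F_d,\qquad\lambda=\frac{f_1\{\tau(\eta);\eta\}}{f_0\{\tau(\eta);\eta\}}\le L^2,\qquad\xi=\xi_1-\lambda\xi_0 .
$$

We use one result from empirical process theory (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a suitably measurable VC-subgraph class with envelope $G\le C$,

$$
\Big\|\sup_g|(\hat E-E)g|\Big\|_4\lesssim n^{-1/2}\big\|(\hat EG^2)^{1/2}\big\|_4\lesssim n^{-1/2}(EG^2)^{1/2}+n^{-1}, \tag{10}
$$

with constants depending on the VC index. The second inequality follows from $E(\hat EG^2)^2\le(EG^2)^2+EG^4/n_d$.

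**LEMMA B.1.** *Let $\Theta$ be a set of parameters and $\theta_0=(t_0,h_0)$. Suppose that $\min\{1,|t-t_0-(h-h_0)^\top x|\}\le\Delta(x)$ for all $\theta\in\Theta$ and all $x$. For any kernel,*

$$
\Big\|\sup_\Theta|(\hat E-E)(g_\theta-g_{\theta_0})|\Big\|_4\lesssim n^{-1/2}\{E\min(\Delta,\Delta^2/\sigma)\}^{1/2}+n^{-1},\qquad
\Big\|\sup_\theta|(\hat E-E)g_\theta|\Big\|_4\lesssim n^{-1/2}.
$$

*For a kernel of order $s$,*

$$
\sup_\Theta|E\xi_d(\theta)-E\xi_d(\theta_0)|\lesssim E\{\sigma^s\min(\Delta,\sigma)\},\qquad\sup_\theta|E\xi_d(\theta)|\lesssim E\sigma^{s+1}.
$$

*All expectations refer to the same group $d$.*

**Proof.** Splitting $K$ into its positive and negative parts, we may take $\bar K$ monotone for the first two bounds. The arguments of $\bar K$ lie in a vector space of functions of dimension at most $k+1$. The VC-subgraph property is preserved by monotone composition and by subtraction of a fixed function (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). Thus (10) applies with an index depending only on $k$. A constant envelope gives the second bound.

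For the first, let $D(x)=\sup_\Theta|t-t_0-(h-h_0)^\top x|$ and $z=t_0-y-h_0^\top x$. An envelope is

$$
G=C\min(1,D/\sigma)\exp\{-\max(|z|-D,0)/\sigma\},
$$

or $G=I(|z|\le D)$ when $\sigma=0$. Since the conditional density is bounded and $\sigma\le C$,

$$
E(G^2\mid X)\lesssim\min(1,D^2/\sigma^2)\min(1,D+\sigma)\lesssim\min(1,D,D^2/\sigma)\lesssim\min(\Delta,\Delta^2/\sigma).
$$

Given $X=x$, the smoothing bias is $\int K(z)F_d(y-\sigma z\mid x)\,dz-F_d(y\mid x)$, evaluated at $y=t-h^\top x$. By Taylor's theorem, this function of $y$ is bounded by $C\sigma^{s+1}$, and its derivative by $C\sigma^s$. The last two bounds follow. □

Call $\theta$ *feasible* if $|h|\le1$ and $|\tilde F_0(\theta)-\rho|\le k/n_0$. Put

$$
\zeta(\theta)=|F_0(\theta)-\rho|,\qquad\mu(h)=\max_dE\min(1,|h-\eta||X_d|).
$$

The next lemma linearizes the constraint without any moment assumption.

**LEMMA B.2.** *For $|h|\le1$,*

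$$
\min\{1,|t-\tau(h)|\}\le L^2\zeta(\theta),\qquad\min\{1,|t-\tau(\eta)|\}\le L^2\zeta(\theta)+L^3\mu(h). \tag{11}
$$

*If $\theta$ is feasible and $\zeta(\theta)<L^{-2}$, then*

$$
\big|\tilde F_1(\theta)-\{1-\phi(h)+\xi(\theta)\}\big|\lesssim\zeta(\theta)\{\zeta(\theta)+\mu(h)\}+n^{-1}. \tag{12}
$$

**Proof.** The first inequality in (11) follows from Condition 3. Apply it also at $t=\tau(\eta)$, where $|F_0\{\tau(\eta);h\}-\rho|\le L\mu(h)$, to obtain the second. Next,

$$
\tilde F_1(\theta)=1-\phi(h)+\xi(\theta)+\lambda\{\tilde F_0(\theta)-\rho\}+\int_{\tau(h)}^t\{f_1(t';h)-\lambda f_0(t';h)\}\,dt'.
$$

The range of integration has length at most $L^2\zeta(\theta)$. The conditional densities are bounded and Lipschitz, so on this range

$$
|f_d(t';h)-f_d\{\tau(\eta);\eta\}|\le L\min\{1,|t'-\tau(\eta)|\}+L\mu(h)\lesssim\zeta(\theta)+\mu(h).
$$

Since $f_1-\lambda f_0$ vanishes at $\{\tau(\eta),\eta\}$, this proves (12). □

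**LEMMA B.3.** *Let the kernel be of order $s$. For numbers $r,m>0$, put $v(x)=\max\{u_r(x),m\}$ and $z_n=n^{-1/2}+E\sigma(X_0)^{s+1}$. Suppose that, in both groups,*

$$
Ev\lesssim m,\qquad z_n\lesssim\min(m,r/m),\qquad E\min(v,v^2/\sigma)\lesssim nr^2,\qquad E\{\sigma^s\min(v,\sigma)\}\lesssim r . \tag{13}
$$

*Then every solution $\hat h$ of (2) has $E\,\mathcal D(\hat h)\lesssim r$. When $\sigma\equiv0$, the same holds for $\hat h=\hat\eta$.*

**Proof.** There are feasible points $\hat\theta=(\hat t,\hat h)$ and $\theta'=(t',\eta)$ with $\tilde F_1(\hat\theta)\le\tilde F_1(\theta')$. For $\sigma>0$, this is immediate from (2). For $\sigma\equiv0$, take the empirical quantiles as thresholds. They are feasible because, by Condition 2, almost surely no hyperplane $y+h^\top x=t$ contains more than $k$ controls.

By (13), $n^{-1}\le z_n^2\lesssim r$. Write $\theta^*=\{\tau(\eta),\eta\}$ and, for $T\ge1$,

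$$
\Theta_T=\big\{\theta:\ |h-\eta|\le Tr^{1/2},\ \min\{1,|t-\tau(\eta)|\}\le Tm\big\},\qquad\omega_T=\sup_{\Theta_T}|\xi(\theta)-\xi(\theta^*)| .
$$

Lemma B.1 with $\Delta=2Tv$ gives $\|\omega_T\|_4\lesssim Tr$. Hence $\Omega=r^{-1}\sum_{j\ge0}2^{-3j/2}\omega_{2^j}$ satisfies $\|\Omega\|_4\lesssim1$, and

$$
\omega_T\lesssim r\,\Omega\,T^{3/2}\quad\text{simultaneously for all }T\ge1. \tag{14}
$$

Let $Z=\sup_\theta|\xi_0(\theta)|+k/n_0$, so that $\zeta(\theta)\le Z$ at every feasible point. Lemma B.1 gives $\|Z\|_4\lesssim z_n$, and thus $\Pr(Z\ge L^{-2})\lesssim z_n^2\lesssim r$. As $\mathcal D\le1$, it suffices to work on the event $Z<L^{-2}$. Put

$$
A=1+\Omega+Z/z_n,\qquad T=1+Z/z_n+r^{-1/2}|\hat h-\eta| .
$$

By (13), $Z\lesssim Tm$ and $\mu(\hat h)\lesssim Tm$. By (11), both $\hat\theta$ and $\theta'$ then lie in $\Theta_{CT}$. At both points, the right side of (12) is at most $C(Az_nTm+n^{-1})\lesssim rAT$. Comparing the two points through (12) and (14),

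$$
\mathcal D(\hat h)\le\xi(\theta')-\xi(\hat\theta)+CrAT\lesssim rAT^{3/2}.
$$

Condition 4 now gives $T^2\lesssim A^2+AT^{3/2}$, so $T\lesssim A^2$. Therefore $\mathcal D(\hat h)\lesssim rA^4$, and $EA^4\lesssim1$. □

**Proof of Theorem 3.2.** For $\hat\eta$, take $\sigma\equiv0$, $r=r_n(1,W)$ and $m=nr^2=E\min(r^{1/2}W,1)$. Then $Ev\le2m$, $m\ge r^{1/2}\ge n^{-1/2}$ and $r/m=(nr)^{-1}\ge n^{-1/2}$. So (13) holds, and Lemma B.3 applies.

For $\tilde\eta$, fix a member $P$ of the class. Let $W_P$ be distributed as $w(X)$ under the mixture of the two groups with weights $n_d/n$. Put $r_P=r_n(s,W_P)\le r_n(s,W)$.

First consider a nonrandom $r\in[r_P/4,4r_P]$. By Lemma 2.1 and Condition 1,

$$
n^{-2s/(2s+1)}\lesssim r\lesssim n^{-1/2},\qquad E\Lambda_r\{u_r(X_d)\}\le16L\,nr^2 .
$$

Take $m=\max\{nr^2,\ n^{s/(2s+1)}r\}$, which solves $\Lambda_r(m)=nr^2$. The bandwidth (4) is then $\sigma=\{v/(nr)\}^{1/(s+1)}\lesssim1$, and

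$$
\min(v,v^2/\sigma)=\Lambda_r(v),\qquad\sigma^s\min(v,\sigma)=\Lambda_r(v)/(nr).
$$

Since $E\Lambda_r(v)\le E\Lambda_r(u_r)+\Lambda_r(m)\lesssim nr^2$, the last two requirements in (13) hold. Monotonicity of $\Lambda_r(u)/u$ gives $v\le m\Lambda_r(v)/\Lambda_r(m)$, which yields the first. For the second, note that $m\gtrsim n^{-1/2}$, that $r/m=\min\{(nr)^{-1},n^{-s/(2s+1)}\}\gtrsim n^{-1/2}$, and that $E\sigma^{s+1}\lesssim m/(nr)\lesssim n^{-1/2}$. By Lemma B.3, the bandwidth $\sigma_r$ gives expected deficiency at most $Cr_P$.

It remains to locate $\hat r$. The variable $nS(r_P;\hat W)$ is a sum of independent terms in $[0,1]$, with mean $n^2r_P^2\ge n^{2/(2s+1)}$. By Chernoff's inequality,

$$
1/2\le S(r_P;\hat W)/(nr_P^2)\le3/2
$$

except on an event of probability at most $2\exp\{-n^{2/(2s+1)}/12\}\lesssim r_P$. Outside that event, the monotonicity of $r^{-5/4}S(r;\hat W)$ places $r_n(s,\hat W)/r_P$ in $[2^{-4/3},(3/2)^{4/3}]$. Thus $\hat r$ is one of at most five powers of 2 in $[r_P/4,4r_P]$. Summing the bounds for these nonrandom values completes the proof. □

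**Proof of Corollary 3.3.** Each member of $\mathcal P_{s,\alpha}$ belongs to $\mathcal P(s,W)$ with $W=\max\{w(X_0),w(X_1)\}$, for which $EW^\alpha\le2L$. Conversely, $\mathcal P(s,W)\subset\mathcal P_{s,\alpha}$ if $EW^\alpha\le2$. By Theorems 3.1 and 3.2, it suffices to bound $r_n(s,W)$ under these moment restrictions. With $u_*=(nr)^{-1/s}$,

$$
\Lambda_r(u)=u\min\{1,(u/u_*)^{q-1}\}.
$$

For $\alpha\le1$, we have $\Lambda_r(u)\le u^\alpha$ on $[0,1]$, so the root obeys $nr^2\lesssim r^{\alpha/2}$. For $1\le\alpha\le q$, we have $\Lambda_r(u)\le u^\alpha u_*^{1-\alpha}$, so the root obeys $nr^2\lesssim r^{\alpha/2}(nr)^{(\alpha-1)/s}$. Each inequality rearranges to $r\lesssim n^{-\gamma(s,\alpha)}$. For $\alpha>q$, use $EW^q\le EW^\alpha$.

In the middle regime,

$$
\gamma(s,\alpha)-\frac23=\frac{2(s-1)(\alpha-1)}{3\{4s+2-\alpha(s+2)\}},
$$

with a positive denominator. Together with (1), this gives the comparisons with $2/3$.

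For the lower bound, put $r=n^{-\gamma(s,\alpha)}$. Let $W=z$ with probability $z^{-\alpha}$ and $W=1$ otherwise, so that $EW^\alpha\le2$. If $\alpha\le1$, take $z=r^{-1/2}$, which gives $S(r;W)\ge r^{\alpha/2}=nr^2$. If $1<\alpha<q$, take $z=u_*r^{-1/2}$, which is at least 1 because $\gamma(s,\alpha)\ge2/3\ge2/(s+2)$. Then $S(r;W)\ge r^{\alpha/2}u_*^{1-\alpha}=nr^2$. In both cases, (5) gives $r_n(s,W)\ge r$. For $\alpha\ge q$, use Lemma 2.1.

Finally, $\gamma(s,\alpha)=\gamma(1,\alpha)$ if $s=1$ or $\alpha\le1$, so the claim on $\hat\eta$ follows from Theorem 3.2. □

## APPENDIX C: PROOFS OF RESULTS IN SECTION 4

**Proof of Theorem 4.1.** Write $\sigma=\sigma_n$ and $\delta_*=n^{-\gamma_0(s,\alpha)/2}$, so that $n\delta_*^{4-\alpha+(\alpha-1)/s}=1$ and $n^{-1/2}=o(\delta_*)$. For $1\le\alpha\le2$,

$$
\min(v,v^2/\sigma)\le v^\alpha\sigma^{1-\alpha}. \tag{15}
$$

For the upper bound, $\sigma=\delta_*^{1/s}$. Take $r=\delta_*^2$ and $m=\delta_*$. Then $v\le\delta_*w$ and $z_n\le2\delta_*$, so (13) follows from (15) and the moment bound. Lemma B.3 gives the assertion.

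For the lower bound, take $n$ large and put

$$
\bar\sigma=\max(\sigma,n^{-1/3}),\qquad\delta_1=(n\bar\sigma^{\alpha-1})^{-1/(4-\alpha)},\qquad\delta=\max(\delta_1,\sigma^s).
$$

Then $\delta\le\bar\sigma\to0$. Also $\delta\ge\delta_*$. Indeed, if $\sigma^s<\delta_*$, then $\bar\sigma\le\delta_*^{1/s}$ because $n^{-1/3}\le\delta_*^{1/s}$, and hence $\delta_1\ge\delta_*$. By passing to subsequences, we may assume that one of the following cases holds for all $n$. In each, we choose a distribution from (6).

*Case I: $\delta=\delta_1$.* Let $R_0=\bar\sigma/\delta\ge1$. Take $R=R_0$ with probability $R_0^{-\alpha}/2$ and $R=1$ otherwise, and take $Q=0$.

*Case II: $\delta=\sigma^s>\delta_1$.* Here $\bar\sigma=\sigma$, since otherwise $\delta_1=n^{-1/3}>\sigma$. Consequently $n\sigma\delta^2\ge n\sigma\delta_1^2=(\sigma/\delta_1)^{2-\alpha}\ge1$. As $K$ is not almost everywhere constant on $(0,\infty)$, there is an odd, infinitely differentiable, compactly supported $\chi$ that vanishes near 0 and has $\int K\chi'=1$. Take $R=1$ and $Q(y\mid x)=\epsilon\sigma^{s+1}x^{(1)}\chi(y/\sigma)$, with $\epsilon$ a small constant. Then $\|\partial_yQ\|_{C^s}\lesssim\epsilon$, $\nabla\Pi(0)=0$ and $\|\nabla^2\Pi\|\lesssim\epsilon\sigma^{s-1}$.

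In both cases, Lemma A.1 shows that the distribution belongs to $\mathcal P_{s,\alpha}$, with $\eta=0$ and $\tau(h)=0$ on the unit ball. Moreover, $\lambda=1$, $\delta w(X)\le\bar\sigma$, and

$$
E\min(\delta w,\ \delta^2w^2/\sigma)\lesssim n\delta^4 . \tag{16}
$$

In Case I with $\bar\sigma=\sigma$, inequality (16) follows from (15). In Case I with $\bar\sigma>\sigma$, it holds because $w=1$ and $\delta=n^{-1/3}$. In Case II, it follows from $n\sigma\delta^2\ge1$.

Apart from $Q$, the conditional distribution functions in (6) are polynomials on $[-2,2]$, linear for controls and at most quadratic for cases. The kernel is even and has exponential tails. At $|y|\le1$, the smoothing bias of these parts is therefore constant in $y$, and zero for controls, up to an error $O(e^{-1/(2\sigma)})=o(\delta^2)$.

Consider feasible points with $|h|\le\delta$. Since $\sup|\xi_0|=O_p(n^{-1/2})+O(\sigma)$, inequality (11) gives $t=o_p(1)$ uniformly over these points. The preceding paragraph then gives $\zeta(\theta)=O_p(n^{-1/2})+o(\delta^2)=o_p(\delta)$. By Lemma B.2, uniformly over these points,

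$$
t=o_p(\delta),\qquad\tilde F_1(\theta)=1-\phi(h)+\xi(\theta)+o_p(\delta^2). \tag{17}
$$

For a constant $c_1\in(0,1]$, let $h^\circ=(c_1\delta,0,\dots,0)^\top$ and $\theta^\circ=(0,h^\circ)$. With $\theta^*=(0,0)$, define

$$
N=\phi(h^\circ)-\phi(0)-\xi(\theta^\circ)+\xi(\theta^*)=(\tilde F_0-\tilde F_1)(\theta^\circ)-(\tilde F_0-\tilde F_1)(\theta^*).
$$

By Lemma B.1 and (16), $\operatorname{var}N\lesssim\delta^4$. We claim that, for suitable positive constants $c_1,c_2,c_3$,

$$
\liminf\Pr(N\ge c_2\delta^2)\ge c_3 . \tag{18}
$$

In Case II, the convolution $K*\chi$ is odd, has derivative 1 at zero, and has a bounded second derivative. Hence

$$
EN=-\kappa c_1^2\delta^2+\epsilon\sigma^{s+1}E\{X^{(1)}(K*\chi)(c_1\delta X^{(1)}/\sigma)\}+o(\delta^2)
=\delta^2\Big\{\frac{\epsilon c_1}{k+1}+O(c_1^2)+o(1)\Big\}.
$$

For small $c_1$, this is at least $2c_2\delta^2$ with some $c_2>0$. Cantelli's inequality gives (18).

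In Case I, take $c_1=1$, so that $EN=-\kappa\delta^2+o(\delta^2)$. With probability at least $cR_0^{-\alpha}$, the displacement $D=\delta X^{(1)}$ satisfies $\bar\sigma/2\le|D|\le\bar\sigma$. Since $\int K=1$ and $\sigma\le\bar\sigma$, there is a constant $C_1$ such that, for these $D$,

$$
\left|\int_{|y|\le C_1\bar\sigma}\left\{\bar K\Big(\frac{-y-D}\sigma\Big)-\bar K\Big(\frac{-y}\sigma\Big)\right\}dy\right|\ge\frac{|D|}2 .
$$

By the Cauchy–Schwarz inequality, the squared integrand has integral at least $c\bar\sigma$ over this interval, on which the control density is $\pi p_0$. Among controls, $g_{\theta^\circ}-g_{\theta^*}$ thus has second moment at least $cR_0^{-\alpha}\bar\sigma=cn\delta^4$, while its mean is $o(\delta^2)$. It follows that $\operatorname{var}N\gtrsim\delta^4$. The independent summands of $N$ are bounded by $C/n=o(\delta^2)$, so Lindeberg's central limit theorem gives (18).

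Finally, fix $\iota\in(0,1)$. For $\theta_0\in\{\theta^*,\theta^\circ\}$, let $\omega(\theta_0)$ be the supremum of $|\xi(\theta)-\xi(\theta_0)|$ over $|t|\le\iota\delta$ and $|h-h_0|\le\iota\delta$. Apply Lemma B.1 with $\Delta=2\iota\delta w$, together with (16), to its random part. Its bias part is $O(\iota\delta^2)+o(\delta^2)$, because $|\partial_yQ|\lesssim\delta$ in Case II and $Q=0$ in Case I. Hence

$$
E\,\omega(\theta_0)\le C\iota^{1/2}\delta^2+o(\delta^2).
$$

On the event $|\check\eta|\le\iota\delta$, compare the solution of (2) with a point that has coefficient $h^\circ$ and satisfies the constraint. By (17) and $\phi(\check\eta)\le\phi(0)$,

$$
N\le\omega(\theta^*)+\omega(\theta^\circ)+o_p(\delta^2)
$$

on that event. Markov's inequality and (18) yield

$$
\liminf\Pr(|\check\eta|>\iota\delta)\ge c_3-C\iota^{1/2}/c_2\ge c_3/2
$$

for small $\iota$. By Condition 4, $\liminf\delta^{-2}E\,\mathcal D(\check\eta)\ge c_3\iota^2/(2L)$. Since $\delta\ge\delta_*$, the proof is complete. □
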